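# The Two Entropies of Graph Homomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Two quantities go by the name *entropy of homomorphism*. One is the entropy of the homomorphism counts of a random graph, which is used to study the generalization of Graph Neural Networks (GNNs). The other is the entropy of a random homomorphism into a fixed graph $G$, to which Shearer's lemma applies. We show that, up to an additive constant, the second is the maximum of the first over random subgraphs of a bounded blow-up of $G$. The reason is a Waring-type theorem valid for every graph. The subgraphs of boundedly many copies of $G$ realize, as counts of small connected subgraphs, every integer vector in a box whose side lengths are the counts in $G$. We also determine the maximum entropy, up to an additive constant, on every hereditary class closed under disjoint unions. When the class is closed under subgraphs, the answer is expressed by generalized Turán numbers and spasms.

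## 1 Introduction

Homomorphism counts are a standard way to describe what a graph model can see. Li, Kim and Wang (2024) proposed to study generalization through the entropy of these counts under the data distribution. To compare patterns, they apply Shearer's lemma and obtain, for example, that the entropy for a triangle is at most $3/2$ times the entropy for an edge.

This comparison involves two different random variables. The first is the *number* of homomorphisms into a random graph. The second, to which Shearer's lemma is applied, is a *random homomorphism* into a fixed graph. Inequalities for the second need not hold for the first. If a graph is equally likely to be a triangle or a three-edge path, its edge count has entropy $0$ and its triangle count has entropy $\log 2$.

In this work we ask: *does the entropy of a random homomorphism nevertheless determine how large the entropy of the counts can be?* A count bounded by $N$ has entropy at most $\log(N+1)$. To reach this bound, a constant proportion of the possible values must occur, and they must occur independently for different patterns. We prove that this can be arranged starting from any graph, however sparse or irregular.

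Our contributions are the following.

- We prove an exact realization theorem for connected subgraph counts over an arbitrary host graph (Theorem 4.1). It implies that the two entropies agree at the maximum (Theorem 4.2).
- We determine the maximum entropy of homomorphism on every hereditary class closed under disjoint unions (Theorems 4.3 and 4.4). Examples are forests, planar graphs, chordal graphs, and graphs excluding a fixed connected subgraph.
- We show that comparisons of patterns by Shearer's lemma and by spasms hold for maximum entropies. On subgraph-closed classes, homomorphism counts have at least the maximum entropy of subgraph counts, up to an additive constant, and sometimes more.

## 2 Related Work

**Homomorphism counts and generalization.** Nguyen and Maehara (2020) classify graphs by vectors of homomorphism counts. Barceló et al. (2021) and Bouritsas et al. (2023) inject homomorphism and subgraph counts into GNNs. Morris et al. (2023) identify the VC dimension of sufficiently wide GNNs with the number of graphs they distinguish. The logarithm of the corresponding number for count vectors is the maximum entropy studied here.

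**Realizing subgraph counts.** Erdős, Lovász and Spencer (1979) showed that the limiting densities of connected graphs fill a set with non-empty interior. This controls the count of $F$ up to an error $o(n^{|V_F|})$. The closest exact results are the following.

- Kittipassorn and Popielarz (2024) realize almost every possible number of triangles.
- Sah, Sawhney and Zhu (2024) prove a joint local limit theorem, which realizes count vectors typical of a dense random graph.
- Schein (2026) realizes counts of patterns with at most three vertices throughout the interior of the feasible region.

These works concern subgraphs of a complete graph. They locate the realizable vectors, which we do not attempt. Our theorem covers every host and every pattern size, with a box of optimal order in each coordinate. Engström and Norén (2010) study convex hulls of count vectors. Böker et al. (2024) and Gervens et al. (2026) study the complexity of deciding realizability.

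**Extremal counts.** Alon (1981) found the order of the maximum number of copies of a pattern given the number of edges, and Friedgut and Kahn (1998) gave a proof by Shearer's lemma. Kopparty and Rossman (2011) study general inequalities between homomorphism counts. Maximum counts in restricted classes are the subject of generalized Turán theory (Alon and Shikhelman, 2016; Huynh, Joret and Wood, 2022). Our formulas take these maxima as input, and remain valid where their order is unknown.

## 3 Preliminaries

### 3.1 Patterns and Entropy

Fix $k\ge2$. A *pattern* is a connected graph with at least one edge and at most $k$ vertices. Let $\mathcal P$ be the set of patterns up to isomorphism, and let $\mathcal F\subseteq\mathcal P$. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\operatorname{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. Subgraphs need not be induced. Put
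$$\operatorname{Hom}(\mathcal F,G)=(\hom(F,G))_{F\in\mathcal F},\qquad \mathbf s(G)=(\operatorname{sub}(F,G))_{F\in\mathcal P}.$$
The path and cycle on $j$ vertices are $P_j$ and $C_j$.

Following Li et al. (2024), $X_{\mu,\mathcal F}$ is the vector $\operatorname{Hom}(\mathcal F,G)$ for $G\sim\mu$. For a family $\mathcal G$ of graphs, define
$$\mathrm H^*_{\hom}(\mathcal F,\mathcal G)=\max_{\mu\text{ on }\mathcal G}\mathrm H(X_{\mu,\mathcal F})=\log\bigl|\{\operatorname{Hom}(\mathcal F,G):G\in\mathcal G\}\bigr|.$$
Define $\mathrm H^*_{\operatorname{sub}}$ in the same way from subgraph counts.

The second entropy belongs to a single graph $G$ to which every $F\in\mathcal F$ maps. Let $X_{\mathcal F\to G}$ consist of independent, uniformly random homomorphisms $F\to G$, one for each $F\in\mathcal F$. Then
$$\mathrm H(X_{\mathcal F\to G})=\sum_{F\in\mathcal F}\log\hom(F,G).$$

### 3.2 Spasm and Bases

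Let $M_{F,F'}$ count the homomorphisms $F\to F'$ that are surjective on vertices and on edges. The *spasm* of $F$ is $\{F':M_{F,F'}>0\}$ (Curticapean, Dell and Marx, 2017). Sorting homomorphisms by their images gives
$$\hom(F,G)=\sum_{F'\in\mathcal P}M_{F,F'}\operatorname{sub}(F',G).\tag{1}$$
Call $B\subseteq\mathcal P$ a *basis for $\mathcal F$* if the submatrix $M_{\mathcal F,B}$ is square and invertible. The set $\mathcal F$ is itself a basis, since $M_{\mathcal F,\mathcal F}$ is triangular with positive diagonal when patterns are ordered by number of vertices.

### 3.3 Blow-ups and Graph Classes

The *blow-up* $G^{(q)}$ replaces every vertex by $q$ independent copies and every edge by a complete bipartite graph. A class $\mathcal C$ is *monotone* if it is closed under subgraphs, *hereditary* if it is closed under induced subgraphs, and *additive* if it is closed under disjoint unions. We write $\mathcal C_n$ for its members with at most $n$ vertices, and
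$$\operatorname{ex}_{\mathcal C}(n,F)=\max_{G\in\mathcal C_n}\operatorname{sub}(F,G).$$

## 4 Entropy Bounds through Exact Realization

**Analysis setup.** Unless stated otherwise, implied constants depend only on $k$. Proofs are in Appendix A.

### 4.1 Maximum Entropy over a Host Graph

Let $\operatorname{Box}(G)=\prod_{F\in\mathcal P}\{0,1,\dots,\operatorname{sub}(F,G)\}$.

**Theorem 4.1 (Box Theorem).** *There is an integer $C=C(k)$ with the following property. For every graph $G$ there is $b\in\mathbb Z^{\mathcal P}$ such that every vector in $b+\operatorname{Box}(G)$ equals $\mathbf s(G')$ for some subgraph $G'$ of the disjoint union of $C$ copies of $G$.*

Every such $G'$ satisfies $\operatorname{sub}(F,G')\le C\operatorname{sub}(F,G)$, so each side of the box is optimal up to the factor $C$.

Several copies are necessary. The subgraphs of a star with $n$ edges have only $n+1$ count vectors, whereas its box has order $n^{\binom k2}$ points. Hence $C\ge\binom k2$. For stars, the theorem amounts to prescribing several power sums of boundedly many integers, which is the classical Hilbert–Kamke problem.

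The Box Theorem answers our question.

**Theorem 4.2 (Two Entropies).** *Let $q=kC(k)$, and let $\mathcal B(G)$ be the family of subgraphs of $G^{(q)}$. For every $\mathcal F\subseteq\mathcal P$ and every graph $G$ to which all members of $\mathcal F$ map,*
$$\max_{\mu\text{ on }\mathcal B(G)}\mathrm H(X_{\mu,\mathcal F})=\mathrm H(X_{\mathcal F\to G})+O(1).$$

Here disjoint copies cannot replace the blow-up, because every forest satisfies $\hom(C_4,G)=2\hom(P_3,G)-\hom(P_2,G)$. The next theorem accounts for such dependencies.

### 4.2 Maximum Entropy over a Graph Class

**Theorem 4.3 (Monotone Classes).** *For every monotone additive class $\mathcal C$ and every $\mathcal F\subseteq\mathcal P$,*
$$\mathrm H^*_{\operatorname{sub}}(\mathcal F,\mathcal C_n)=\sum_{F\in\mathcal F}\log\bigl(1+\operatorname{ex}_{\mathcal C}(n,F)\bigr)+O(1),$$
$$\mathrm H^*_{\hom}(\mathcal F,\mathcal C_n)=\max_{B\text{ basis for }\mathcal F}\ \sum_{F\in B}\log\bigl(1+\operatorname{ex}_{\mathcal C}(n,F)\bigr)+O(1).$$
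*A single distribution on $\mathcal C_n$ attains both values, up to $O(1)$, for all $\mathcal F$ at once.*

The error terms do not depend on the class. When edges cannot be deleted, the answer takes the form of a determinant. We may discard any pattern whose count is a linear combination of the others on $\mathcal C$, since this does not change the entropy.

**Theorem 4.4 (Hereditary Classes).** *Let $\mathcal C$ be hereditary and additive. Suppose that the homomorphism counts of $\mathcal F=\{F_1,\dots,F_D\}$ are linearly independent on $\mathcal C$. Then, for large $n$,*
$$\mathrm H^*_{\hom}(\mathcal F,\mathcal C_n)=\log\max_{G_1,\dots,G_D\in\mathcal C_n}\bigl|\det\bigl(\hom(F_i,G_j)\bigr)_{i,j}\bigr|+O_{k,\mathcal C}(1).$$

### 4.3 Extending to Node-level Counts

For rooted graphs, disjoint union is replaced by the *join*, which identifies the roots.

**Corollary 4.5.** *Consider the rooted patterns that remain connected when the root is deleted. For their rooted subgraph counts, Theorem 4.1 holds for every rooted graph, with the join of $O(1)$ copies in place of the disjoint union.*

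## 5 Implications

### 5.1 Implication for Shearer's Lemma

Let $\rho^*(F)$ be the fractional edge cover number of $F$, and let $\mathcal E_m$ be the family of graphs with at most $m\ge1$ edges.

**Corollary 5.1.**

1. *We have $\mathrm H^*_{\hom}(\mathcal F,\mathcal E_m)=\sum_{F\in\mathcal F}\rho^*(F)\log m+O(1)$.*
2. *Fix real numbers $a_F$, and let $G$ range over the graphs to which all members of $\mathcal F$ map. Then $\sum_{F\in\mathcal F}a_F\mathrm H^*_{\hom}(\{F\},\mathcal B(G))$ is bounded above if and only if $\prod_{F\in\mathcal F}\hom(F,G)^{a_F}\le1$ for all such $G$.*

On $\mathcal E_m$, the maximum entropies of $P_2$, $C_3$ and $C_4$ are therefore $\log m$, $\frac32\log m$ and $2\log m$, up to $O(1)$. These are exactly the ratios that Li et al. obtain from Shearer's lemma. Part 2 shows that every linear inequality between entropies of uniformly random homomorphisms transfers in this way, and that no other does.

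### 5.2 Homomorphism vs Subgraph Counts

Let $\mathcal C$ be monotone and additive. The bases for a single pattern are the singletons in its spasm. If $F_1$ lies in the spasm of $F_2$, then so does the whole spasm of $F_1$, and Theorem 4.3 gives
$$\mathrm H^*_{\hom}(\{F_1\},\mathcal C_n)\le\mathrm H^*_{\hom}(\{F_2\},\mathcal C_n)+O(1).$$

Li et al. expect subgraph counts generally to have more entropy than homomorphism counts. At the maximum the order is reversed, because $\mathcal F$ is one of its own bases:
$$\mathrm H^*_{\operatorname{sub}}(\mathcal F,\mathcal C_n)\le\mathrm H^*_{\hom}(\mathcal F,\mathcal C_n)+O(1).$$

The gap can be unbounded. On forests, a tree with at least three vertices and $\ell$ leaves has extremal count $\Theta(n^\ell)$. Indeed, a copy is determined by its leaves, and duplicating the leaves attains this order. Take $\mathcal F=\{P_2,P_3,P_4,P_5\}$. Its subgraph counts have maximum entropy $7\log n+O(1)$. The largest exponents in the four spasms are $1,2,2,3$, and the basis $\{P_2,P_3,P_4,K_{1,3}\}$ attains them. Its homomorphism counts thus have maximum entropy $8\log n+O(1)$.

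### 5.3 The Number of Distinguishable Graphs

Let $N=\exp\mathrm H^*_{\hom}(\mathcal F,\mathcal C_n)$. This is the VC dimension on $\mathcal C_n$ of the family of all classifiers that read $\operatorname{Hom}(\mathcal F,\cdot)$.

For $\mathcal F=\mathcal P$ and a given number of vertices, the count vector is equivalent to the *$k$-deck*, the multiset of induced $k$-vertex subgraphs. This follows from (1) and the fact that connected subgraph counts determine the others (Whitney, 1932). Hence the $n$-vertex members of a monotone additive class have
$$\Theta\Bigl(\prod_{F\in\mathcal P}\bigl(1+\operatorname{ex}_{\mathcal C}(n,F)\bigr)\Bigr)$$
distinct $k$-decks. For forests and $k=3,4,5$ this is $\Theta(n^3)$, $\Theta(n^8)$ and $\Theta(n^{17})$. For planar graphs, Huynh, Joret and Wood (2022) show that a planar pattern has extremal count $\Theta(n^{f(F)})$, where $f(F)$ is its flap number. The exponent is then the sum of these flap numbers.

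The number $N$ also sets the sample size needed by the divergence term of Li et al. Take $\mu$ uniform on $N$ graphs with distinct count vectors, and draw two samples of size $m$. With probability at least $1-m/N$, the first vector of the first sample is absent from the second. The empirical KL divergence is then infinite, for $\mathcal F$ and for every larger pattern set. Conversely, their proof uses this divergence to bound a total variation distance. For the counts of $\mathcal F$, that distance has expectation at most $\sqrt{N/m}$ under every $\mu$, by Cauchy–Schwarz.

## 6 Conclusion

Up to an additive constant, the entropy of random homomorphisms into a graph is the largest entropy that homomorphism counts can have on subgraphs of a bounded blow-up. This turns extremal results about counts into sharp statements about entropy. Our results concern finite pattern sets. For the infinite sets of pattern trees that describe message passing, they give lower bounds only. The growth of $C(k)$ remains open.

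## A Deferred Proofs

Counts of connected patterns add over disjoint unions, so the problem is one about sumsets. We first approximate a target vector by boundedly many summands, and then remove the error exactly.

### A.1 Results from Earlier Work

**Theorem A.1 (Boolean Bohnenblust–Hille inequality; Defant et al., 2019).** *If $g:\{-1,1\}^E\to[-1,1]$ has degree at most $d$, then its Fourier coefficients satisfy $\sum_S|\hat g(S)|^{2d/(d+1)}=O_d(1)$.*

**Theorem A.2 (Kamke, 1921).** *For every $k\ge2$ there are positive integers $N_0,L$ and reals $0<\alpha_\nu<\beta_\nu$, for $2\le\nu\le k$, with the following property. Suppose that $z_1,\dots,z_k$ are multiples of $L$, that $z_1$ is sufficiently large, and that $\alpha_\nu z_1^\nu<z_\nu<\beta_\nu z_1^\nu$ for $\nu\ge2$. Then there are non-negative integers $x_1,\dots,x_{N_0}$ with $\sum_i x_i^\nu=z_\nu$ for $1\le\nu\le k$.*

We also use two standard facts. By the sunflower lemma (Erdős and Rado, 1960), among more than $r!(t-1)^r$ sets of size $r$ there are $t$ whose pairwise intersections all coincide. By John's theorem, a symmetric convex body of dimension at most $D$ lies between the balls of radii $1$ and $\sqrt D$ of some Euclidean norm.

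### A.2 Sumsets of Polynomial Maps

Let $\Phi:\{0,1\}^E\to\mathbb R^D$ be a polynomial map of degree at most $d$ with $\Phi(\varnothing)=0$. We identify subsets of $E$ with their indicator vectors. In this subsection constants depend on $d$ and $D$, but not on $E$ or $\Phi$.

Let $A$ be the image of $\Phi$, and let $A^{+C}$ be its $C$-fold sumset. For real $j\ge0$, put
$$Q_j=\operatorname{conv}\{\pm\Phi(X):|X|\le j\}.$$
For a symmetric convex set $Q$, write $P\preceq Q$ if some translate of $P$ lies in $A^{+C}+CQ$ for a bounded integer $C$. By convexity, this relation is preserved by bounded sums on the left, and it can be composed a bounded number of times.

**Lemma A.3.** *If $T\ge1$ and $j\ge dT$, then $Q_j\subseteq O(T^d)\,Q_{j/T}$.*

*Proof.* Split a set $X$ with $|X|\le j$ into $O(T)$ blocks of size at most $j/(dT)$. On unions of blocks, $\Phi$ is a multilinear polynomial of degree at most $d$ in the block indicators. It has $O(T^d)$ coefficients, whose sum is $\Phi(X)$. By inclusion–exclusion, each coefficient is a signed sum of at most $2^d$ values of $\Phi$ on unions of at most $d$ blocks. ∎

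Write $\mathbb E_p$ for expectation when each variable independently equals $1$ with probability $p$. For a vector-valued map, put $\operatorname{Var}_p\Psi=\mathbb E_p|\Psi-\mathbb E_p\Psi|^2$.

**Lemma A.4.** *There are constants $a\ge1$ and $c>0$ such that the following holds for all sufficiently large $T$. Let $\Psi$ be a map of degree at most $d$ from a Boolean cube to a Euclidean space of dimension at most $D$. Suppose that $|\Psi|\le\sqrt D$, and that $|\langle u,\Psi(1,\dots,1)\rangle|\ge1$ for a unit vector $u$. Then one can fix at most $T^a$ variables so that the resulting map $\Psi'$ satisfies:*

1. *$\operatorname{Var}_p\Psi'=O(T^{-2d})$ for every $p\in[0,1]$;*
2. *$|\langle u,\mathbb E_{p_0}\Psi'\rangle|\ge c$ for some $p_0\in[0,1]$.*

*Proof.* Let $\Pi=\{i/(2d+2):1\le i\le2d+1\}$. For $p\in\Pi$, expand
$$\Psi(x)=\sum_{|S|\le d}\psi_S\prod_{i\in S}(x_i-p).$$
Under $\mathbb E_p$ these products are orthogonal, with norms between a positive constant and $1$. We record two facts, which also apply to every restriction of $\Psi$.

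(a) *For $0<\delta<1$ there is a set $J$ of $O(\delta^{-d})$ variables with $\mathbb E_p\operatorname{Var}_p(\Psi\mid x_J)=O(\delta)$.*

This is a junta theorem in the sense of Dinur et al. (2007). We derive it by the coefficient thresholding of Eskenazis and Ivanisvili (2022). The multilinear extension of $\Psi$ is bounded by $\sqrt D$ on the solid cube. Substitute $x_i=p+y_i/(2d+2)$ with $y_i=\pm1$, and apply Theorem A.1 to each coordinate. This gives $\sum_S|\psi_S|^{2d/(d+1)}=O(1)$. Hence $O(\delta^{-d})$ sets $S$ have $|\psi_S|>\delta^{(d+1)/2}$, and the remaining coefficients satisfy $\sum|\psi_S|^2=O(\delta)$. Let $J$ be the union of the former sets.

(b) *If $\Psi'$ arises by fixing $h$ variables arbitrarily, then $\mathbb E_p|\Psi'-y|^2\le O((h+1)^d)\,\mathbb E_p|\Psi-y|^2$ for every vector $y$.*

Each coefficient of $\Psi'-y$ combines at most $(h+1)^d$ coefficients of $\Psi-y$, with weights in $[-1,1]$. Each original coefficient is used once. Cauchy–Schwarz and orthogonality give (b).

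Now $\langle u,\mathbb E_p\Psi\rangle$ is a polynomial in $p$ of degree at most $d$, with absolute value at least $1$ at $p=1$. By interpolation, its absolute value is at least a constant $c_1>0$ at some $p_0\in\Pi$. List the other points of $\Pi$ as $p_1,\dots,p_{2d}$. Define
$$\delta_{2d+1}=T^{-2d},\qquad \delta_i=\delta_{i+1}^{\,d^2+1}\quad(0\le i\le 2d).$$

For $i=0,\dots,2d$ in turn, apply (a) to the current map with $p_i$ and $\delta_i$. Fix the variables in $J$ so that the variance at $p_i$ becomes $O(\delta_i)$.

At step $0$ we also require that the new mean $y_0$ at $p_0$ satisfies $|\langle u,y_0\rangle|\ge c_1/2$. Since $|\Psi|\le\sqrt D$, a $p_0$-random assignment to $J$ has this property with probability at least $c_1/(2\sqrt D)$. By Markov's inequality, some assignment meets both requirements.

The steps after step $i$ fix $O(\delta_{i+1}^{-d})$ variables in total. Let $y_i$ be the mean at $p_i$ just after step $i$. By (b), the final map satisfies
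$$\mathbb E_{p_i}|\Psi'-y_i|^2=O(\delta_i\delta_{i+1}^{-d^2})=O(T^{-2d}).$$
For $i=0$ and large $T$, this proves assertion 2 with $c=c_1/4$. It also proves assertion 1 at the $2d+1$ points of $\Pi$. The variance is a polynomial in $p$ of degree at most $2d$, so interpolation extends assertion 1 to $[0,1]$. Altogether $O(\delta_0^{-d})\le T^a$ variables were fixed, for a suitable constant $a$. ∎

**Proposition A.5 (Approximation).** *For every $0<\varepsilon<1$ and all sufficiently large $n$, we have $Q_n\preceq Q_{n^\varepsilon}$. The constant and the threshold for $n$ depend only on $d$, $D$ and $\varepsilon$.*

*Proof.* Put $T=n^{\varepsilon/(a+1)}$. It suffices to prove $Q_j\preceq Q_{j/T}$ for $j\ge T^{a+1}$, since boundedly many such steps lead from $n$ to below $n^\varepsilon$.

Work in the linear span of $Q_j$, with the Euclidean norm given by John's theorem. We claim that for every unit vector $u$ there is a vector $w$ with
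$$|w|\le\sqrt D,\qquad|\langle u,w\rangle|\ge c,\qquad[0,1]\,w\preceq Q_{j/T}.\tag{2}$$

Since $u\in Q_j$, some $X$ with $|X|\le j$ has $|\langle u,\Phi(X)\rangle|\ge1$. Apply Lemma A.4 to $\Phi$ on the subsets of $X$, and write
$$m(p)=\mathbb E_p\Psi'=\sum_{i=0}^d m_ip^i,\qquad w=m(p_0).$$
The first two conditions in (2) hold. By the variance bound, each $m(p)$ is within $O(T^{-d})$ of a value of $\Psi'$. Lemma A.3 therefore gives
$$m(p)\in A+O(1)\,Q_{j/T}\qquad(0\le p\le1).$$
Moreover $m_0\in Q_{j/T}$, because $m_0$ is the value of $\Phi$ on a set of size at most $T^a\le j/T$.

The map $(q_1,\dots,q_d)\mapsto(\sum_\nu q_\nu^i)_{i=1}^d$ has a nonzero Jacobian wherever the $q_\nu$ are distinct. Its image of $[0,1]^d$ thus contains a ball, with centre $\gamma$ say. So there is a constant $\eta>0$ such that, for every $\tau\in[0,\eta]$, we can choose $q_\nu\in[0,1]$ with $\sum_\nu q_\nu^i=\gamma_i+\tau p_0^i$ for $1\le i\le d$. Then
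$$\sum_{\nu=1}^d m(q_\nu)=\Bigl(d\,m_0+\sum_{i=1}^d\gamma_im_i\Bigr)+\tau(w-m_0).$$
The bracket does not depend on $\tau$, so $[0,\eta]w\preceq Q_{j/T}$. Adding $\lceil1/\eta\rceil$ copies proves (2).

Apply (2) repeatedly, each time with $u$ orthogonal to the vectors already found. This yields a basis $w_1,w_2,\dots$ of the span, with bounded lengths and with determinant bounded away from zero. The parallelepiped $\sum_i[0,1]w_i$ contains a ball of constant radius. A sum of boundedly many copies of it therefore contains a translate of $Q_j$, and so $Q_j\preceq Q_{j/T}$. ∎

### A.3 Proof of the Box Theorem

Everything in this subsection also holds when hosts and patterns may have loops, regarded as edges with one end. This is needed only for Corollary 4.5.

For $X\subseteq E_G$, let $\Phi(X)=\mathbf s((V_G,X))$. This map has degree at most $d=k^2$, and we use the notation of Section A.2 for it. The set $A^{+C}$ consists of the count vectors of the subgraphs of $C$ disjoint copies of $G$. Thus Theorem 4.1 states that $\operatorname{Box}(G)\preceq\{0\}$.

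Write $s_F=\operatorname{sub}(F,G)$, and let $e_F$ be the corresponding unit vector. We use colour coding (Alon, Yuster and Zwick, 1995). By averaging, for each $F$ there is a map $\chi_F:V_G\to V_F$ that restricts to an isomorphism onto $F$ on at least $k^{-k}s_F$ copies of $F$. Call these copies *aligned*.

**Lemma A.6.** *$\operatorname{Box}(G)\subseteq O(1)\,Q_{|E_G|}$.*

*Proof.* It suffices to show $s_Fe_F\in O(1)Q_{|E_G|}$ for every $F$. We use downward induction on $|V_F|+|E_F|$.

For $f\in E_F$, let $E_f$ be the set of edges of $G$ that $\chi_F$ maps bijectively onto $f$. Put
$$v=\sum_{S\subseteq E_F}(-1)^{|E_F\setminus S|}\,\Phi\Bigl(\bigcup_{f\in S}E_f\Bigr)\in2^dQ_{|E_G|}.$$
The coordinate $v_{F'}$ counts the copies of $F'$ inside $\bigcup_fE_f$ that meet every $E_f$. Hence $0\le v_{F'}\le s_{F'}$ and $v_F\ge k^{-k}s_F$.

The map $\chi_F$ sends each counted copy onto all vertices and edges of $F$. So if $v_{F'}\ne0$ and $F'\ne F$, then $|V_{F'}|+|E_{F'}|>|V_F|+|E_F|$. Subtracting these coordinates by induction gives $v_Fe_F\in O(1)Q_{|E_G|}$, as required. ∎

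**Lemma A.7.** *For every pattern $F$, we have $\{0,1,\dots,\lfloor s_F^{1/k}\rfloor\}\,e_F\preceq\{0\}$.*

*Proof.* A *$t$-fan of $F$* consists of a set $R\subsetneq V_F$ and $t$ embeddings of $F$ in $G$ that agree on $R$ and map $V_F\setminus R$ to pairwise disjoint sets. We call these sets the petals.

Assume $s_F\ge1$. Distinct aligned copies have distinct vertex sets, so the sunflower lemma gives a $t$-fan with $t\ge1$ and $t=\Omega(s_F^{1/k})$. For $t=1$ we take $R=\varnothing$. It now suffices to prove that any $t$-fan of $F$ implies $\{0,\dots,t\}e_F\preceq\{0\}$. We use induction on $|E_F|$.

Let $U_j$ be the union of the first $j$ copies in the fan, with $U_0$ the image of $F[R]$. Sorting subgraphs by the petals they meet gives
$$\mathbf s(U_j)=\sum_{i=0}^k\binom ji v_i\qquad(0\le j\le t)$$
for fixed vectors $v_i$. Rewrite this polynomial as $\sum_{\nu=0}^kc_\nu j^\nu$. Evaluating at $0$ and $1$ gives $\sum_{\nu\ge1}c_\nu=v_1$.

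We first show that
$$\{0,\dots,t\}\,v_1\preceq\{0\}.\tag{3}$$
The graphs $U_0$ and $U_1$ give $\{0,1\}v_1\preceq\{0\}$, which settles bounded $t$.

For large $t$ use Theorem A.2. Choose multiples $z_1,\dots,z_k$ of $L$, with $z_1$ within $L$ of $t/2$ and $z_\nu$ within $L$ of $\frac12(\alpha_\nu+\beta_\nu)z_1^\nu$ for $\nu\ge2$. There is a constant $0<\eta<1/4$ such that $(z_1+h,\dots,z_k+h)$ satisfies the hypotheses of that theorem for every multiple $h$ of $L$ in $[0,\eta t]$. The resulting integers satisfy $x_i\le z_1+h\le t$, and
$$\sum_{i=1}^{N_0}\mathbf s(U_{x_i})=N_0c_0+\sum_{\nu\ge1}c_\nu z_\nu+hv_1.$$
Adding $L$ summands from $\{\mathbf s(U_0),\mathbf s(U_1)\}$ fills the gaps between the multiples of $L$. Boundedly many repetitions then give (3).

The vector $v_1$ counts the patterns in $F$ that have a vertex outside $R$. Thus $v_1=e_F+\sum_{F'}\lambda_{F'}e_{F'}$ with bounded positive integers $\lambda_{F'}$. Each $F'$ in this sum has fewer edges than $F$, and restricting the embeddings gives it a $t$-fan. By induction $\{0,\dots,t\}e_{F'}\preceq\{0\}$. The negative of this progression is a translate of it, so it has the same property. Finally,
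$$he_F=hv_1-\sum_{F'}\lambda_{F'}\,he_{F'}\qquad(0\le h\le t),$$
and (3) completes the induction. ∎

**Proof of Theorem 4.1.** The counts $s_F$ may have unrelated orders of magnitude, so we induct on the set of coordinates. For $I\subseteq\mathcal P$ we prove:

> For every graph $G$ and every $z\in\operatorname{Box}(G)$, there is $y(z)\in A^{+O(1)}$ such that the coordinates of $z-y(z)$ in $I$ do not depend on $z$.

The case $I=\varnothing$ is trivial, and $I=\mathcal P$ is the theorem.

Let $I\ne\varnothing$. Delete the edges that lie in no copy of a member of $I$. This does not change $s_F$ for $F\in I$, and the other coordinates play no role in the statement. Let $n$ be the number of remaining edges. If $n$ is bounded, then all $s_F$ are bounded, and boundedly many applications of Lemma A.7 suffice. So assume that $n$ is large. Some $F_0\in I$ has $s_{F_0}\ge n/(d|I|)$.

*Step 1: approximation.* Put $\varepsilon=1/(kd^2)$ and $r_F=\min(s_F,\lfloor n^{d\varepsilon}\rfloor)$. A subgraph with at most $n^\varepsilon$ edges contains at most $r_F$ copies of $F$. Hence $Q_{n^\varepsilon}\subseteq\prod_F[-r_F,r_F]$.

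Lemma A.6 and Proposition A.5 give $\operatorname{Box}(G)\preceq Q_{n^\varepsilon}$. So there are $y_1(z)\in A^{+O(1)}$ such that the integer vectors $z-y_1(z)$ all lie in one integer translate of $\prod_F\{0,\dots,C_1r_F\}$, with $C_1$ a bounded integer.

*Step 2: all coordinates but one.* For each $F\in\mathcal P$ choose $r_F$ copies of $F$ in $G$, and let $G^*$ be the union of all the chosen copies. Then $G^*$ has $O(n^{d\varepsilon})$ edges, so
$$\operatorname{sub}(F,G^*)\ge r_F\ \text{ for all }F,\qquad\operatorname{sub}(F_0,G^*)=O(n^{d^2\varepsilon})=O(n^{1/k}).$$
Every vector in $\prod_F\{0,\dots,C_1r_F\}$ is a sum of $C_1$ vectors in $\operatorname{Box}(G^*)$. Apply the induction hypothesis for $G^*$ and $I\setminus\{F_0\}$ to each summand. We obtain a sum $y_2(z)$ of boundedly many count vectors of subgraphs of $G^*$ such that $z-y_1(z)-y_2(z)$ is constant on $I\setminus\{F_0\}$.

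*Step 3: the last coordinate.* The $F_0$-coordinate of $z-y_1(z)-y_2(z)$ lies in a fixed integer interval of length $O(n^{1/k})=O(s_{F_0}^{1/k})$. Boundedly many applications of Lemma A.7 give $y_3(z)\in A^{+O(1)}$ that cancels this variation and is constant in all other coordinates. Take $y=y_1+y_2+y_3$. ∎

**Proof of Corollary 4.5.** In both host and pattern, delete the root and put a loop at each of its neighbours. The patterns become connected graphs with loops. Rooted copies become copies, and joins become disjoint unions. Apply Theorem 4.1 with loops. ∎

### A.4 Proofs of the Entropy Formulas

Given a host $G$, choose one subgraph for each vector in the box of Theorem 4.1, and let $\mu_G$ be uniform on these subgraphs. Under $\mu_G$ the subgraph counts are independent and uniform on their intervals. Let $B$ be a basis for $\mathcal F$. Conditioned on the counts outside $B$, the vector $X_{\mu_G,\mathcal F}$ determines the counts in $B$, by (1). Therefore
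$$\mathrm H(X_{\mu_G,\mathcal F})\ge\sum_{F\in B}\log\bigl(1+\operatorname{sub}(F,G)\bigr).\tag{4}$$

**Proof of Theorem 4.2.** Every $G'\subseteq G^{(q)}$ satisfies $\hom(F,G')\le q^k\hom(F,G)$, which gives the upper bound.

Every homomorphism $F\to G$ lifts to an embedding in $G^{(k)}$, so $\operatorname{sub}(F,G^{(k)})\ge\hom(F,G)/k!$. Also, $G^{(q)}$ contains $C$ disjoint copies of $G^{(k)}$. The lower bound is (4) for the host $G^{(k)}$ and the basis $B=\mathcal F$. ∎

**Proof of Theorem 4.3.** Write $x_F=\operatorname{ex}_{\mathcal C}(n,F)$. We may assume that $n$ is large. Put $n'=\lfloor n/(C|\mathcal P|)\rfloor$. Sampling $n'$ vertices of an extremal graph shows that $\operatorname{ex}_{\mathcal C}(n',F)=\Omega(x_F)$.

Let $G$ be the disjoint union of one extremal graph in $\mathcal C_{n'}$ for each pattern. Then $\mu_G$ is supported on $\mathcal C_n$. Independence and (4) give both lower bounds for this one distribution. The upper bound for subgraph counts is immediate.

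For homomorphism counts, let $B$ be a maximizing basis and put $W=M_{\mathcal F,B}^{-1}M_{\mathcal F,\mathcal P}$. By (1), the vectors $W\mathbf s(G')$ and $\operatorname{Hom}(\mathcal F,G')$ determine each other. If $F\in B$ and $W_{F,F'}\ne0$, then $(B\setminus\{F\})\cup\{F'\}$ is a basis by Cramer's rule. Maximality gives $x_{F'}\le x_F$. For $G'\in\mathcal C_n$, the $F$-coordinate of $W\mathbf s(G')$ is therefore a rational number with bounded denominator and absolute value $O(x_F)$. It takes $O(1+x_F)$ values. Multiplying over $F\in B$ gives the upper bound. ∎

**Proof of Theorem 4.4.** Let $\Delta_n$ be the maximum determinant, attained by $G_1,\dots,G_D$ with count vectors $v_1,\dots,v_D$. By linear independence, there are fixed graphs $H_1,\dots,H_D\in\mathcal C$ with linearly independent count vectors. In particular, $\Delta_n\ge1$ for large $n$. Constants may now depend on these graphs.

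By Cramer's rule and maximality, every count vector from $\mathcal C_n$ lies in $\sum_j[-1,1]v_j$. This set contains at most $3^D\Delta_n$ integer points, which proves the upper bound.

For the lower bound, let $G$ be the disjoint union of the $G_j$. For $X\subseteq V_G$, put $\Phi(X)=\operatorname{Hom}(\mathcal F,G[X])$. This map has degree at most $k$. Its body $Q_n$ has volume at least $\Delta_n/D!$, and $Q_{n^{1/k}}\subseteq[-n,n]^D$. By Proposition A.5, a translate of $Q_n$ lies in $A^{+C_1}+C_1[-n,n]^D$ for a bounded $C_1$.

The count vectors of disjoint unions of $O(n)$ copies of the $H_i$ come within distance $O(1)$ of every point of some translate of $C_1[-n,n]^D$. Hence a translate of $Q_n$ is covered by balls of bounded radius centred at count vectors from $\mathcal C_{C_2n}$, for a bounded integer $C_2$. Comparing volumes shows that there are $\Omega(\Delta_n)$ such vectors. Thus $\mathcal C_n$ has $\Omega(\Delta_{\lfloor n/C_2\rfloor})$ count vectors.

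Finally, by Lemma A.3 with $T=C_2$, every count vector from $\mathcal C_n$ lies in a bounded dilate of the symmetric convex hull of those from $\mathcal C_{\lfloor n/C_2\rfloor}$. The determinant is multilinear, so $\Delta_n=O(\Delta_{\lfloor n/C_2\rfloor})$. ∎

**Proof of Corollary 5.1.** On $\mathcal E_m$ we have $\hom(F,G)\le(2m)^{\rho^*(F)}$, and for large $m$ the maximum of $\operatorname{sub}(F,G)$ is $\Theta(m^{\rho^*(F)})$ (Alon, 1981; Friedgut and Kahn, 1998). The first fact gives the upper bound in part 1. For the lower bound, apply (4) with $B=\mathcal F$ to a disjoint union of extremal graphs, each with at most $m/(C|\mathcal F|)$ edges.

By Theorem 4.2, the sum in part 2 differs by a bounded amount from $\sum_Fa_F\log\hom(F,G)$. Replacing $G$ by its $r$-th categorical power multiplies the latter sum by $r$. It is therefore bounded above exactly when it is never positive. ∎
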